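\documentclass[reqno,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{Non-convexity and the number of inflection points\\ of the R\'enyi entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We consider the R\'enyi entropy of a distribution on $N$ letters as a function of its order $\alpha\ge0$. Buryak and Mishura proved that for infinitely many $N$ its second derivative at zero can be negative. We show that this happens for every $N\ge3$, find the minimum of this derivative, and prove that the largest possible number of inflection points has the exact order $\log N$. Namely, for $N\ge3$ this number lies between $\log N-3\log\log N-7$ and $C\log N$, where $C$ is an absolute constant. More generally, on any finite alphabet the number of inflection points beyond an order $a\ge0$ is at most an absolute constant times $1+\cH_a(p)$.

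\medskip
\noindent\textbf{Keywords:} R\'enyi entropy, Convexity, Inflection point, Cumulant, Real zeros.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 94A17, 60E10, 26A51.

\section{Introduction}

Let $N\ge2$ and let $p=(p_1,\ldots,p_N)$ be a probability vector. Its R\'enyi entropy \cite{Renyi} is
\[
\cH_\alpha(p)=\frac1{1-\alpha}\log\sum_{k=1}^Np_k^\alpha,\qquad \alpha>0,\ \alpha\ne1,
\]
extended by continuity to $\alpha=0$ and $\alpha=1$. Logarithms are natural. Letters of zero probability do not affect the entropy, so we assume throughout that all $p_k>0$. Derivatives of $\cH_\alpha(p)$ are taken in $\alpha$, and an \emph{inflection point} is a point $\alpha>0$ at which $\cH''_\alpha(p)$ changes sign.

As $\alpha$ runs from $0$ to $\infty$, the entropy moves monotonically from $\log N$ down to $\cH_\infty(p)=-\log\max_kp_k$. This and other standard facts can be found, in terms of divergences, in \cite{EH}. Convexity with respect to the distribution is studied in \cite{HV}, and the joint range of the entropies of several orders is described in \cite{Har}. The work closest to the present one is that of Buryak and Mishura \cite{BM}, who studied convexity with respect to the order. They proved that there are arbitrarily large $N$ for which $\cH''_0(p)<0$ for some $p$ \cite[Theorem 2.5]{BM}, and that $\cH_0''$ is bounded from below for fixed $N$ \cite[Lemma 2.6]{BM}. Their numerical examples have up to two inflection points.

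We strengthen their theorem by determining on which alphabets convexity can fail and, up to a constant factor, how many times. Let $I(N)$ be the largest number of inflection points for a distribution on $N$ letters. We are not aware of a published estimate of $I(N)$. The classical bound for the number of real zeros of an exponential sum by the number of its terms gives $I(N)=O(N^3)$. Our main result is that the true order is logarithmic:
\begin{equation}\label{main}
\log N-3\log\log N-7\le I(N)\le C\log N,\qquad N\ge3,
\end{equation}
with an absolute constant $C$. The distributions that give the lower bound also satisfy $\cH_0''(p)<0$. The upper bound is a case of an estimate that does not involve $N$: for non-uniform $p$, $r\ge2$ and $a\ge0$, the derivative $\cH^{(r)}_\alpha(p)$ has at most $C_r(1+\cH_a(p))$ zeros in $[a,\infty)$. We also find, for every $N\ge3$, all minimizers of $\cH''_0$. The minimum is negative and equals $1-N+2\log N+O(Ne^{-N})$.

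Related counting problems arise for mixtures. A mixture of Gaussian densities with unit variance and means in $[-A,A]$ has $O(A^2)$ modes \cite{DYPS}, and this order is attained \cite{KK}; see also \cite{PW}, which treats exponential families. Those upper bounds come from Jensen's formula and depend on the range of the nodes. In our problem the numbers $\log p_k$ have an arbitrary range and may occupy many different scales, so we argue differently. We show that many zeros of a cumulant force a reverse H\"older inequality for the moments, and we iterate this fact, doubling the order of the moments. The principle that a cumulant generating function close to a polynomial is very rigid is familiar from quantitative forms of the Marcinkiewicz theorem \cite{MS,EF}, although we do not use those results. The lower bound uses equal-weight quadratures with perturbed moments, as considered by Peled \cite{Peled}. We obtain them by the method of Kane \cite{Kane}.

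Section \ref{sec2} contains the minimum of the second derivative at zero and the lower bound in \eqref{main}. The upper bound is proved in Section \ref{sec3}. The facts about quadratures are proved in Section \ref{sec4}.

\section{Non-convexity of the R\'enyi entropy}\label{sec2}

We first express the derivatives of the entropy through the function $f(\alpha)=\log\sum_kp_k^\alpha$.

\subsection{The integral form of the derivatives}

Both $f$ and $\cH_\alpha(p)=f(\alpha)/(1-\alpha)$ extend to real analytic functions on $\mathbb R$. Put
\begin{equation}\label{defF}
x_k=\log\frac{\max_ip_i}{p_k},\qquad F(t)=\log\sum_{k=1}^Ne^{-tx_k}=f(t)+t\,\cH_\infty(p).
\end{equation}
Let $p$ be non-uniform. Since $\min_kx_k=0<\max_kx_k$, the function $F$ is positive and strictly decreasing. Moreover,
\begin{equation}\label{FH}
F(a)=(1-a)\cH_a(p)+a\cH_\infty(p)\le\cH_a(p)\le\log N,\qquad a\ge0.
\end{equation}
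So $F$ is not a polynomial, and none of the functions $f^{(d)}=F^{(d)}$, $d\ge2$, vanishes identically. Zeros are always counted with multiplicity.

\begin{lemma}\label{form}
Let $p$ be non-uniform and $r\ge2$.
\begin{itemize}
\item[$(i)$] For all $\alpha\ge0$,
\begin{equation}\label{integral}
\cH^{(r)}_\alpha(p)=-\int_0^1s^rf^{(r+1)}\bigl(1+s(\alpha-1)\bigr)\,ds.
\end{equation}
\item[$(ii)$] If $\cH^{(r)}_\alpha(p)$ has at least $K$ zeros in $[a,\infty)$, then $F^{(r+1)}$ has at least $K-1$ zeros there.
\end{itemize}
\end{lemma}

\begin{proof}
Since $f(1)=0$, we have $\cH_\alpha(p)=-\int_0^1f'(1+s(\alpha-1))\,ds$, and $(i)$ follows by differentiation.

Put $G(\alpha)=(\alpha-1)^{r+1}\cH^{(r)}_\alpha(p)$. Differentiating the equality $f(\alpha)=(1-\alpha)\cH_\alpha(p)$ exactly $r+1$ times, we get
\[
G'(\alpha)=-(\alpha-1)^rF^{(r+1)}(\alpha).
\]
In particular, $G\not\equiv0$. If $a>1$, then $(ii)$ is Rolle's theorem for $G$. If $a\le1$, then $G$ has at least $K+r+1$ zeros in $[a,\infty)$. Hence $G'$ has at least $K+r$ zeros there, and $F^{(r+1)}$ has at least $K$.
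\end{proof}

\subsection{The minimum of the 2nd derivative at the origin}

It was shown in \cite[Lemma 2.2]{BM} that a point of local extremum of $\cH_0''$ contains at most two different probabilities. We find the global minimum with the help of a quadratic majorant of the exponential function, a device that goes back to Bennett \cite{Ben}.

\begin{theorem}\label{origin}
If $N=2$ and $p$ is non-uniform, then $\cH''_\alpha(p)>0$ for all $\alpha\ge0$. If $N\ge3$, then the equation
\begin{equation}\label{fixed}
w=\frac{e^{Nw}-1}{e^{Nw}+N-1}
\end{equation}
has a unique positive root $w_N$, and $\min_p\cH''_0(p)=\varphi_N(w_N)<0$, where
\[
\varphi_N(w)=(N-1)(w^2-2w)+2\log N-2\log\bigl(1+(N-1)e^{-Nw}\bigr).
\]
The minimum is attained exactly at the permutations of the vector
\[
\Bigl(w_N+\frac{1-w_N}N,\ \frac{1-w_N}N,\ \ldots,\ \frac{1-w_N}N\Bigr),
\]
and it equals $1-N+2\log N+O(Ne^{-N})$ as $N\to\infty$.
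\end{theorem}

\begin{proof}
For $N=2$ we have $F(t)=\log(1+e^{-tx})$ with $x>0$. Then $F'''(t)=-x^3q(1-q)(1-2q)$, where $q=(1+e^{tx})^{-1}$. This is negative for $t>0$, and \eqref{integral} gives the first claim.

Let $N\ge3$ and let $p$ be non-uniform; for the uniform distribution $\cH''_0=0$. Put $y_k=\log p_k-\frac1N\sum_i\log p_i$ and define $w>0$ by $\frac1N\sum_ky_k^2=(N-1)w^2$. Then
\[
\cH''_0(p)=f''(0)+2f'(0)+2f(0)=(N-1)w^2-2\log\Bigl(\frac1N\sum_{k=1}^Ne^{y_k}\Bigr).
\]
Since $\sum_ky_k=0$, we have $y_k^2\le(N-1)\sum_{i\ne k}y_i^2$, whence $y_k\le(N-1)w$. Let $Q$ be the quadratic polynomial that interpolates $e^y$ with a double node at $-w$ and a simple node at $(N-1)w$. By the remainder formula, $e^y\le Q(y)$ for $y\le(N-1)w$, with equality only at the nodes. The vector $((N-1)w,-w,\ldots,-w)$ has the same sum and the same sum of squares as $(y_k)$. Therefore
\[
\sum_ke^{y_k}\le\sum_kQ(y_k)=e^{(N-1)w}+(N-1)e^{-w}.
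\]
Thus $\cH_0''(p)\ge\varphi_N(w)$, with equality exactly when $(y_k)$ is a permutation of that vector.

Let $s(w)$ be the right-hand side of \eqref{fixed}. Then $\varphi_N(0)=0$ and $\varphi_N'(w)=2(N-1)(w-s(w))$. We have $s(0)=0$, $s'(0)=1$ and $s<1$. Also, $s$ is strictly convex for $w<N^{-1}\log(N-1)$ and strictly concave for larger $w$. Hence $s$ has exactly one positive fixed point $w_N$, with $s(w)>w$ on $(0,w_N)$ and $s(w)<w$ on $(w_N,\infty)$. So $w_N$ is the only minimizer of $\varphi_N$ on $[0,\infty)$, and $\varphi_N(w_N)<0$. The corresponding $p$ is proportional to $(e^{Nw_N},1,\ldots,1)$, and by \eqref{fixed} it has the stated form.

For large $N$ we have $s(1/2)>1/2$, so $w_N>1/2$. Then $N(1-w_N)=N^2/(e^{Nw_N}+N-1)\to0$. It follows that $e^{-Nw_N}=O(e^{-N})$ and $1-w_N=O(Ne^{-N})$, which gives the last claim.
\end{proof}

\subsection{Distributions with many inflection points}

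Now we construct almost uniform distributions whose log-probabilities imitate the moments of the normal law.

\begin{theorem}\label{lower}
For every $N\ge3$ and every $a\ge0$ there is a distribution $p$ on $N$ letters such that $\cH''_0(p)<0$ and $\cH_\alpha(p)$ has at least $\log N-3\log\log N-7$ inflection points in $(a,\infty)$.
\end{theorem}

\begin{proof}
By Theorem \ref{origin}, we may assume that $\log N-3\log\log N>7$. Let $2n$ be the largest even integer not exceeding $\log N-3\log\log N-\log2$, and put $b=2n-4$. Then
\[
n\ge3,\qquad N\ge16n^3e^{2n},\qquad b>\log N-3\log\log N-7.
\]
Write $\Pi(u)=\prod_{i=1}^b(u-i)=\sum_{j=0}^ba_ju^j$. For $\eta>0$ put
\[
\kappa_1=0,\qquad\kappa_2=1,\qquad\kappa_{j+3}=(j+3)\,j!\,a_j\,\eta^{\,b-j+1/2},\quad0\le j\le b.
\]
As $\eta\to0$, these numbers tend to the first $2n-1$ cumulants of the standard normal law. Moments are polynomials in cumulants, so Lemma \ref{equal} applies for all small $\eta$. It gives points $y_1,\ldots,y_N\in[-2\sqrt n,2\sqrt n]$ such that
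\[
g(t)=\log\Bigl(\frac1N\sum_{k=1}^Ne^{ty_k}\Bigr)\quad\text{satisfies}\quad g^{(j)}(0)=\kappa_j,\quad1\le j\le2n-1.
\]
The value $g^{(2n)}(t)$ is a cumulant of a distribution on $[-2\sqrt n,2\sqrt n]$, so it is bounded uniformly in $t$ and $\eta$. Put $R(t)=\int_0^1s^2g'''(st)\,ds$. By Taylor's formula, uniformly in $0\le u\le b+1$,
\[
R(\eta u)=\sum_{j=0}^b\frac{\kappa_{j+3}(\eta u)^j}{(j+3)\,j!}+O(\eta^{b+1})=\eta^{b+1/2}\bigl(\Pi(u)+O(\eta^{1/2})\bigr),\qquad\eta\to0.
\]
Since $b$ is even, we can fix $\eta$ so small that $R(0)>0$ and $(-1)^iR(t_i)>0$ at the points $t_i=\eta(i+\frac12)$, $0\le i\le b$.

For $\lambda>0$ put $p_k=e^{\lambda y_k}/\sum_ie^{\lambda y_i}$. Then $f'''(\alpha)=\lambda^3g'''(\lambda\alpha)$, and \eqref{integral} gives, for every $t\ge0$,
\[
\lambda^{-3}\cH''_{t/\lambda}(p)=-\int_0^1s^2g'''\bigl(\lambda+s(t-\lambda)\bigr)\,ds\to-R(t),\qquad\lambda\to0.
\]
So for small $\lambda$ we have $\cH''_0(p)<0$, and the second derivative alternates in sign at the $b+1$ points $t_i/\lambda$, all of which exceed $a$.
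\end{proof}

\section{Upper bound for the number of inflection points}\label{sec3}

In this section $p$ is non-uniform and $d\ge3$ is a fixed integer. In view of Lemma \ref{form}, our task is to count the zeros of $F^{(d)}$; inflection points correspond to $d=3$. All constants depend only on $d$.

\subsection{Zeros of a cumulant and the reverse H\"older inequality}

Let $X=x_k$, where $x_k$ is given by \eqref{defF} and the index $k$ is random. We write $\E_t$ for the expectation when $k$ has probability $e^{-tx_k-F(t)}$. Put
\[
M_q(t)=(\E_tX^q)^{1/q},\quad q\ge1,\qquad m(t)=M_1(t)=-F'(t)>0.
\]
The quantity $M_q(t)$ is non-decreasing in $q$. It is non-increasing in $t$, because $X\ge0$ and $\frac d{dt}\E_tX^q=-\operatorname{Cov}_t(X^q,X)\le0$.

The $d$th cumulant of a random variable $Y$ equals $\E Y^d$ plus a linear combination of products of two or more moments of total order $d$. We write each product as the expectation of a monomial in independent copies $Y_1,\ldots,Y_d$ of $Y$, and symmetrize. The cumulant then takes the form $\E\Phi(Y_1,\ldots,Y_d)$, where $\Phi$ is a symmetric homogeneous polynomial of degree $d$ with $\Phi(1,0,\ldots,0)=1/d$. Let $Y$ take finitely many values and let $L(s)=\E e^{-sY}$. Applying this form to the exponentially tilted law of $Y$, we get
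\begin{equation}\label{D}
D(s):=(-1)^dL(s)^d(\log L)^{(d)}(s)=\E\bigl[\Phi(Y_1,\ldots,Y_d)\,e^{-s(Y_1+\cdots+Y_d)}\bigr].
\end{equation}
By continuity and homogeneity there are $c_0\ge1$ and $\delta\in(0,1)$ such that, for $y_1\ge y_2\ge\cdots\ge y_d\ge0$,
\begin{equation}\label{Phi}
|\Phi(y)|\le c_0y_1^d,\qquad\text{and}\qquad\Phi(y)\ge\frac{y_1^d}{2d}\quad\text{if }y_2\le\delta y_1.
\end{equation}
Put $B=2c_0d^2\delta^{-1/2}$.

\begin{lemma}\label{reverse}
Let $n\ge d$ be even, and let $[u,v]\subset[0,\infty)$ contain at least $n$ zeros of $F^{(d)}$. Then there is $t\in[u,v]$ such that
\[
M_n(t)\le BM_{n/2}(t)\qquad\text{and}\qquad M_n(t)\le B^nm(t).
\]
\end{lemma}

\begin{proof}
Apply \eqref{D} to $Y=X$ and $\E=\E_0$. By Rolle's theorem, $D^{(n-d)}(t)=0$ for some $t\in[u,v]$. This means that
\begin{equation}\label{vanish}
\E_t\bigl[\Phi(X_1,\ldots,X_d)(X_1+\cdots+X_d)^{n-d}\bigr]=0,
\end{equation}
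where the $X_i$ are independent copies of $X$. For $y_1\ge\cdots\ge y_d\ge0$ we have
\[
\Phi(y)(y_1+\cdots+y_d)^{n-d}\ge\frac{y_1^n}{2d}-2c_0d^n\delta^{-n/2}(y_1y_2)^{n/2}.
\]
Indeed, if $y_2\le\delta y_1$, this follows from the second inequality in \eqref{Phi}. If $y_2>\delta y_1$, the left-hand side is at least $-c_0d^ny_1^n$, and the right-hand side is at most this number.

We apply the inequality to the decreasing rearrangement of $X_1,\ldots,X_d$. Here $y_1^n\ge X_1^n$ and $(y_1y_2)^{n/2}\le\sum_{i<j}(X_iX_j)^{n/2}$. So \eqref{vanish} and independence give
\[
M_n(t)^n\le2c_0d^{n+3}\delta^{-n/2}M_{n/2}(t)^n\le B^nM_{n/2}(t)^n.
\]
Finally, H\"older's inequality gives $M_{n/2}^{n-1}\le mM_n^{n-2}$. Together with the first claim, this yields $M_n(t)\le B^{n-1}m(t)$.
\end{proof}

\subsection{Behavior of the moments when a short interval contains many zeros}

Lemma \ref{reverse} doubles the order of a moment at the cost of a factor $B$. The next lemma recovers this loss. Put
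\[
\theta=\frac1{600d^2B^2},\qquad\tau=8d\theta.
\]
Let $c_1\ge1$ be such that, for every polynomial of degree at most $d-2$ bounded in modulus by $2$ on $[0,1]$, the sum of the moduli of the coefficients is at most $c_1$. Put $\gamma=1/(4c_1)$. Fix an even integer $n_0\ge1/\theta$ so large that, with $\mu=B^{-n_0}$,
\begin{equation}\label{n0}
c_0\theta^{-d}n^de^{2n}\le8^n\quad\text{for all }n\ge n_0,\qquad c_1\mu\,(2/\theta^2)^{d-1}\le1.
\end{equation}
This is possible because $e^2<8$ and $B>1$. Since $\tau\le1/(2B)$, we also have
\begin{equation}\label{tau}
\tau^n\le\mu/4,\qquad n\ge n_0.
\end{equation}

\begin{lemma}\label{short}
Let $n\ge n_0$ be even, $t\ge0$ and $\Lambda=m(t)/\mu$. Suppose that $M_n(t)\le\Lambda$ and that $[t,t+\theta n/\Lambda]$ contains at least $n$ zeros of $F^{(d)}$. Then
\begin{itemize}
\item[$(i)$] $m(t+\gamma\theta n/\Lambda)\ge m(t)/2$;
\item[$(ii)$] $M_{n/2}(t)\le\Lambda/(2B^2)$.
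\end{itemize}
\end{lemma}

\begin{proof}
Write $\E=\E_t$, $Y=X/\Lambda$ and $L(s)=\E e^{-sY}$, and put
\[
g(s)=\log L(s)=F(t+s/\Lambda)-F(t).
\]
Then $\E Y=\mu$ and $\E Y^n\le1$. For $s\ge0$ we have $-\mu\le g'(s)\le0$, and so $e^{-\mu s}\le L(s)\le1$.

First we show that $g$ is close to a polynomial on $J=[0,\theta n]$. By \eqref{D} and \eqref{Phi},
\[
|D^{(n-d)}(s)|\le c_0d^{n-d}\,\E\max_iY_i^n\le c_0d^n,\qquad s\ge0.
\]
The function $D$ has at least $n-d$ zeros in $J$. The remainder formula for interpolation at these zeros and the inequality $n^{n-d}/(n-d)!\le e^n$ give
\[
|D(s)|\le c_0d^n\frac{(\theta n)^{n-d}}{(n-d)!}\le c_0\theta^{-d}(de\theta)^n,\qquad s\in J.
\]
On $J$ we have $L^{-d}\le e^{d\mu\theta n}\le e^n$. Hence $|g^{(d)}|\le c_0\theta^{-d}(de^2\theta)^n$ there. Let $P$ be the Taylor polynomial of $g$ at zero of order $d-1$. By Taylor's formula and \eqref{n0},
\begin{equation}\label{close}
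|g-P|\le\tau^n\quad\text{and}\quad|g'-P'|\le\tau^n\qquad\text{on }J.
\end{equation}
In particular, $|P'|\le2\mu$ on $J$ by \eqref{tau}. Therefore
\begin{equation}\label{coef}
P'(\theta nu)=\sum_{j=0}^{d-2}b_ju^j,\qquad b_0=-\mu,\qquad\sum_{j=0}^{d-2}|b_j|\le c_1\mu.
\end{equation}

$(i)$ By \eqref{coef}, $|P'(\gamma\theta n)+\mu|\le c_1\mu\gamma=\mu/4$. Now \eqref{tau} and \eqref{close} give $-g'(\gamma\theta n)\ge\mu/2$. This is the claim, because $-g'(s)=m(t+s/\Lambda)/\Lambda$.

$(ii)$ Put $k=n/2$. Since $P(0)=0$, relations \eqref{coef} and \eqref{n0} show that for complex $z$ with $|z|\le2n/\theta$,
\[
|P(z)|\le\frac{2n}\theta\,c_1\mu\,(2/\theta^2)^{d-2}\le n.
\]
Cauchy's estimate on circles of radius $n/\theta$ gives
\[
|(e^P)^{(k)}(s)|\le k!\,(\theta/n)^ke^n\le(4\theta)^k,\qquad s\in J.
\]
So the $k$th finite difference of $e^P$ at zero with step $\theta$ has modulus at most $(4\theta^2)^k$. By \eqref{close}, $|L-e^P|\le2\tau^n$ on $J$. Hence
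\[
\E(1-e^{-\theta Y})^k=\sum_{j=0}^k(-1)^j\binom kjL(j\theta)\le(4\theta^2)^k+2^{k+1}\tau^{2k}\le(260d^2\theta^2)^k.
\]
For $y\ge0$ we have $y\le(1-e^{-\theta y})/\theta+\theta y^2/2$. Minkowski's inequality and the bound $\E Y^{2k}\le1$ now give
\[
(\E Y^k)^{1/k}\le260d^2\theta+\frac\theta2\le\frac1{2B^2}.\qedhere
\]
\end{proof}

\subsection{The number of zeros on a half-line}

We measure the distance between zeros by the decrease of $F$. The starting zero in the next proof is selected as in the rising sun lemma of F.~Riesz. Put
\[
\varepsilon=\min\Bigl\{\frac{\mu^2}{8n_0},\ \frac{\gamma\theta\mu}{16}\Bigr\}.
\]

\begin{lemma}\label{count}
For every $a\ge0$ the function $F^{(d)}$ has at most $4n_0+F(a)/\varepsilon$ zeros in $[a,\infty)$.
\end{lemma}

\begin{proof}
Take any finite list $w_0\le\cdots\le w_l$ of zeros in $[a,\infty)$, each repeated at most as many times as its multiplicity. Choose an index $i$ that minimizes $F(w_i)+\varepsilon i$. Put $K=l-i$ and $z_j=w_{i+j}$ for $0\le j\le K$. Then $\varepsilon i\le F(a)-F(z_0)$ and
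\begin{equation}\label{dense}
F(z_0)-F(z_j)\le\varepsilon j,\qquad0\le j\le K.
\end{equation}
The list has $i+K+1$ terms. So it suffices to prove that $K\ge4n_0$ implies $\varepsilon K\le F(z_0)$.

Let $K\ge4n_0$. We claim that for each $n\in\{n_0,2n_0,4n_0,\ldots\}$ with $4n\le K$ there is a point $t_n$ such that, with $\Lambda_n=m(t_n)/\mu$,
\begin{equation}\label{ind}
z_0\le t_n\le z_{3n},\qquad M_n(t_n)\le\Lambda_n,\qquad z_{4n}\le t_n+\theta n/\Lambda_n.
\end{equation}

For $n=n_0$, Lemma \ref{reverse} on $[z_0,z_n]$ gives a point $t_n$ with the first two properties. Under $\E_{t_n}$ the variable $Y=X/\Lambda_n$ has mean $\mu$ and second moment at most $1$. Hence $\E_{t_n}e^{-\mu Y}\le1-\mu^2/2$. Together with \eqref{dense}, this yields
\[
F(t_n)-F(t_n+\mu/\Lambda_n)\ge\frac{\mu^2}2\ge4n\varepsilon\ge F(t_n)-F(z_{4n}).
\]
Since $F$ is strictly decreasing and $\mu\le1\le\theta n_0$, the third property follows.

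Suppose that \eqref{ind} holds for some $n$. The zeros $z_{3n},\ldots,z_{4n}$ lie in $[t_n,t_n+\theta n/\Lambda_n]$, so Lemma \ref{short} applies. Put $v_n=t_n+\gamma\theta n/\Lambda_n$. By part $(i)$ of that lemma, $m\ge m(t_n)/2$ on $[t_n,v_n]$. Therefore
\begin{equation}\label{drop}
F(t_n)-F(v_n)\ge\frac{\gamma\theta\mu n}2\ge8\varepsilon n.
\end{equation}
If $8n\le K$, then \eqref{dense} and \eqref{drop} show that $z_{8n}\le v_n$. We use Lemma \ref{reverse} with the exponent $n$ to choose $s\in[z_{3n},z_{4n}]$, and with the exponent $2n$ to choose $t_{2n}\in[z_{4n},z_{6n}]$. Then $t_n\le s\le t_{2n}\le v_n$, and so
\[
\Lambda_n/2\le\Lambda_{2n}\le\Lambda_n.
\]
The moments do not increase in $t$. Hence Lemma \ref{short}$(ii)$ gives
\[
M_{2n}(t_{2n})\le BM_n(t_{2n})\le BM_n(s)\le B^2M_{n/2}(s)\le B^2M_{n/2}(t_n)\le\frac{\Lambda_n}2\le\Lambda_{2n}.
\]
Also, $z_{8n}\le v_n\le t_{2n}+2\theta n/\Lambda_{2n}$. Thus \eqref{ind} holds for $2n$, and the claim is proved.

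Take the largest $n$ in our sequence with $4n\le K$. Then $K<8n$. Inequality \eqref{drop} was derived from \eqref{ind} alone, so it holds for this $n$. Since $F>0$, we get $\varepsilon K<8\varepsilon n\le F(t_n)\le F(z_0)$.
\end{proof}

\begin{theorem}\label{upper}
For every integer $r\ge2$ there is a constant $C_r$, depending only on $r$, with the following property. For every non-uniform distribution $p$ with positive probabilities on a finite alphabet and every $a\ge0$, the function $\alpha\mapsto\cH^{(r)}_\alpha(p)$ has at most
\[
C_r\bigl(1+\cH_a(p)\bigr)
\]
zeros in $[a,\infty)$, counted with multiplicity.
\end{theorem}

\begin{proof}
Take $d=r+1$. By Lemmas \ref{form}$(ii)$ and \ref{count}, the number of zeros is at most $1+4n_0+F(a)/\varepsilon$. It remains to apply \eqref{FH}.
\end{proof}

\begin{corollary}
There is an absolute constant $C$ such that for every $N\ge3$,
\[
\log N-3\log\log N-7\le I(N)\le C\log N.
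\]
\end{corollary}

\begin{proof}
The uniform distribution has no inflection points. For the other distributions apply Theorem \ref{upper} with $r=2$ and $a=0$, and take $C=2C_2$. The lower bound is Theorem \ref{lower}.
\end{proof}

\begin{remark}
The case $a=1$ of Theorem \ref{upper} shows that the number of inflection points to the right of $\alpha=1$ is controlled by the Shannon entropy alone, however large the alphabet is. The linear dependence on $\cH_a(p)$ is optimal for every $r\ge2$ and $a\ge0$. Indeed, by Rolle's theorem, for the distribution from Theorem \ref{lower} the $r$th derivative has at least $\log N-3\log\log N-r-5$ zeros in $(a,\infty)$, while $\cH_a(p)\le\log N$. The constant $C$ given by our proof is large. We do not determine whether $I(N)/\log N$ has a limit.
\end{remark}

\section{Appendix}\label{sec4}

Here we prove the quadrature statement used in Theorem \ref{lower}. The argument is a one-dimensional version of the rounding and topological method of \cite[Theorem 4]{Kane}, and we claim no novelty for it.

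Fix $n\ge2$. Let $J_n=[-2\sqrt n,2\sqrt n]$ and $K_n=4n^2e^{2n}$, and let $\mathcal P$ be the space of real polynomials of degree at most $2n-1$. We write $\Gamma(P)$ for the integral of a polynomial $P$ with respect to the standard normal law.

\begin{lemma}\label{positive}
If $P\in\mathcal P$ is non-negative on $J_n$, then $\max_{J_n}P\le K_n\Gamma(P)$.
\end{lemma}

\begin{proof}
By the Markov--Luk\'acs theorem \cite[Section 1.21]{Szego}, a polynomial of degree at most $2n$ that is non-negative on $J_n$ has the form
\[
P(y)=U(y)^2+(4n-y^2)W(y)^2,\qquad\deg U\le n,\quad\deg W\le n-1.
\]
Let $h_j$ be the Hermite polynomials that are orthonormal with respect to $\Gamma$. The recurrence $yh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$ gives
\[
\Gamma(y^2W^2)\le\bigl(\sqrt n+\sqrt{n-1}\bigr)^2\,\Gamma(W^2)\le(4n-2)\Gamma(W^2).
\]
Hence $\Gamma(P)\ge\Gamma(U^2)+2\Gamma(W^2)$. By \cite{Ind}, $h_j(y)^2\le e^{y^2/2}$ for all $j$ and all real $y$. We expand $U$ and $W$ in the $h_j$ and apply the Cauchy--Schwarz inequality. For $y\in J_n$ this gives
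\[
P(y)\le(n+1)e^{2n}\bigl(\Gamma(U^2)+4n\Gamma(W^2)\bigr)\le2n(n+1)e^{2n}\Gamma(P)\le K_n\Gamma(P).\qedhere
\]
\end{proof}

\begin{lemma}\label{equal}
Let $N\ge16n^3e^{2n}$. For every linear functional $\ell_0$ on $\mathcal P$ that is sufficiently close to $\Gamma$ and satisfies $\ell_0(1)=1$, there are $y_1,\ldots,y_N\in J_n$, not necessarily distinct, such that
\[
\ell_0(P)=\frac1N\sum_{k=1}^NP(y_k),\qquad P\in\mathcal P.
\]
\end{lemma}

\begin{proof}
Use the norm $\|\ell\|=\sup\{|\ell(P)|:P\in\mathcal P,\ 0\le P\le1\text{ on }J_n\}$, and consider the compact convex set
\[
\mathcal B=\{\ell:\ \ell(1)=1,\ \|\ell-\Gamma\|\le1/(2K_n)\}.
\]
Let $\ell\in\mathcal B$. By Lemma \ref{positive}, $\ell(P)>0$ for every non-zero $P\in\mathcal P$ that is non-negative on $J_n$.

So $\ell$ has a Gaussian quadrature, whose construction we recall. The form $\ell(UV)$ is positive definite on polynomials of degree less than $n$. Hence there is a unique monic polynomial $\pi$ of degree $n$ with $\ell(\pi U)=0$ whenever $\deg U<n$. It changes sign $n$ times inside $J_n$, since otherwise some such product $\pi U\ne0$ would be non-negative on $J_n$. Division by $\pi$ shows that $\ell$ is integration with respect to a measure on the zeros of $\pi$. The weights are the values of $\ell$ on the squares of the Lagrange polynomials, so they are positive, and their sum is $1$. The nodes and the weights depend continuously on $\ell$.

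Let $Q_\ell:(0,1)\to J_n$ be the quantile function of this measure. Put
\[
y_k(\ell)=N\int_{(k-1)/N}^{k/N}Q_\ell(u)\,du,\qquad T_\ell(P)=\frac1N\sum_{k=1}^NP\bigl(y_k(\ell)\bigr).
\]
Then $y_k(\ell)\in J_n$, and $T_\ell$ is continuous in $\ell$. We have $\ell(P)=\int_0^1P(Q_\ell(u))\,du$, and $Q_\ell$ is constant on all but at most $n-1$ of the intervals $((k-1)/N,k/N)$. Therefore
\[
\|T_\ell-\ell\|\le\frac nN\le\frac1{4K_n}.
\]
If $\|\ell_0-\Gamma\|\le1/(4K_n)$, then the continuous map $\ell\mapsto\ell_0+\ell-T_\ell$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $\ell$, and for this point $T_\ell=\ell_0$.
\end{proof}

\end{document}
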